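# Kronecker kernel matrix completion on arbitrary graphs in matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker kernel ridge regression completes and extrapolates an $N\times L$ matrix from a kernel on its rows and a kernel on its columns. If all entries are observed, it costs about as much as multiplying two matrices of order $n=\max(N,L)$. Missing entries destroy the Kronecker structure. The known worst-case bounds are then either of order at least $n^4$, or grow polynomially as the ridge parameter $\mu$ decreases. We show that this loss is avoidable for regularized Laplacian kernels on arbitrary weighted graphs. For every sampling pattern, the estimate can be computed in $O(n^{\omega+\varepsilon})$ operations, up to factors polylogarithmic in $n$, $1/\mu$ and the inverse accuracy. Conversely, the task is at least as hard as matrix multiplication. The solver rests on a structure theorem: after its vertices are split into a few weighted copies, every such kernel is spectrally represented by features supported on intervals of small overlap. The result extends to Gaussian and Matérn kernels in fixed dimension. For diffusion kernels, in contrast, any exponent below four would yield a subquadratic solver for general sparse linear systems.

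## I. Introduction

Side information on the rows and columns of a partially observed matrix helps to fill in its missing entries, and allows entire rows or columns to be predicted. Giménez-Febrer, Pagès-Zamora and Giannakis [1] encode this information in two kernel matrices, and perform ridge regression with their Kronecker product. They call the method Kronecker kernel matrix completion and extrapolation (KKMCEX). The same estimator appears in pairwise learning [2], and as the posterior mean of a separable Gaussian process. When the side information is a pair of graphs, the kernels are usually derived from their Laplacians [3].

For a complete matrix, the regression is solved by diagonalizing the two kernels separately. Remark 1 of [1] points out that this shortcut is lost under a general sampling pattern, because a submatrix of a Kronecker product need not be a Kronecker product. That paper therefore either inverts a matrix whose order is the number of observations, at cost up to $n^6$, or truncates the kernel and accepts a bias. It leaves faster regression methods for future work.

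The main alternative is iteration. Conjugate gradients can be combined with imaginary observations [4], [5], or with fast products by the sampled Kronecker matrix [6], [7]. Preconditioners for incomplete lattices have been compared empirically [8]. These methods make each iteration cheap, but the guaranteed number of iterations is still either the number of unknowns or the square root of a condition number. Laplacian solvers [9] do not apply directly, since a Kronecker product of Laplacians is in general not diagonally dominant. Nested dissection [10], [11] reaches the complete-data cost only when both graphs have very small separators, as paths do. To our knowledge, when a constant fraction of the entries is observed and a constant fraction is missing, no bound below $n^4$ with polylogarithmic dependence on the conditioning was known, even for general sparse graphs.

This paper shows that the complete-data exponent is attainable for every pair of weighted graphs and every sampling pattern. With fast matrix multiplication the cost is $n^{2.372+\varepsilon}$, and with ordinary multiplication it is $n^{3+\varepsilon}$, up to logarithmic factors. The main tool is a representation of a kernel on a slightly larger index set, which we call a *lift*. Lifts survive Kronecker products, deletion of entries, and addition of a ridge. We prove that every regularized Laplacian kernel has a lift with essentially the structure of a path. We also show that the choice of kernel matters, since the diffusion kernel makes KKMCEX as hard as a general sparse system with nearly $n^2$ unknowns.

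Several ingredients come from earlier work. Preconditioning through a larger space is the fictitious space method [12]. Partitions of unity with spectral coarse spaces are standard in domain decomposition [13], [14], and Schwarz methods have been applied to product kernels on sparse grids [15]. Vertex copies are used for metric embeddings in [16]. Our clustering step adapts the threshold-rank decomposition of [17] and uses the rounding of [18]. Our cutoff functions are built from resolvents, as in [19]. The hardness result follows the program of [20]. The new element is a single decomposition that exists for every weighted graph and serves all sampling patterns of all its Kronecker products.

Section II states the problem. Section III introduces lifts and the structure theorem, and Section IV derives the solver. Section V treats other kernels, and Section VI concludes. The longer proofs are in the Appendix.

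**Notation.** The symbols $\preceq$, $\otimes$ and $\oplus$ denote the positive semidefinite order, the Kronecker product and the block diagonal sum. The principal submatrix on $V$ is $K[V]$, the indicator of $V$ is $1_V$, and $\|\cdot\|$ is the Euclidean or spectral norm. Costs count operations in exact real arithmetic, including square roots, comparisons and uniform random draws. We fix any $\omega\in(2,3]$ such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. Inverses and Cholesky factors of positive definite matrices then have the same cost. One may take $\omega=2.372$ [21], and the preprint [22] allows any $\omega>9/4$. The notation $\tilde O$ hides a power of a logarithmic quantity $\Lambda$, specified in each theorem. Hidden constants and powers depend only on parameters declared fixed. High probability means probability at least $1-n^{-c}$, for any desired fixed $c$.

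## II. Preliminaries

Let $K_x\in\mathbb R^{N\times N}$ and $K_y\in\mathbb R^{L\times L}$ be positive semidefinite, and put $K_z=K_y\otimes K_x$ and $n=\max(N,L)\ge2$. After rescaling $\mu$, we may assume that the diagonal entries of both kernels are at most one. Hence $\|K_x\|,\|K_y\|\le n$.

Let $\Omega$ be the set of observed positions, $S$ the binary matrix that selects them, and $\bar m$ the vector of observations. The KKMCEX estimate of the vectorized matrix is
$$
\hat v=K_zS^TA^{-1}\bar m,\qquad A=SK_zS^T+\mu I. \tag{1}
$$
We call $v$ a *$\delta$-solution* if $\|v-\hat v\|\le\delta\|\bar m\|$. Since $K_z\,\mathrm{vec}(X)=\mathrm{vec}(K_xXK_y)$, a product with $K_z$ or $A$ costs $O(n^\omega)$.

**Definition 1.** A positive definite matrix $K$ is a *Laplacian-type kernel* if the off-diagonal entries of $K^{-1}$ are nonpositive.

The principal example is the regularized Laplacian kernel $(I+\eta\mathcal L)^{-1}$. Here $\eta>0$ is arbitrary, and $\mathcal L$ is the ordinary or normalized Laplacian of any graph with nonnegative weights. We use the standard fact that a Laplacian-type kernel is entrywise nonnegative. The identity
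$$
(K+\tau I)^{-1}=\tau^{-1}I-\tau^{-2}(K^{-1}+\tau^{-1}I)^{-1} \tag{2}
$$
then shows that $K+\tau I$ is of Laplacian type for every $\tau>0$.

## III. Lifted kernels

We seek a description of each kernel that remains valid after entries of the product have been deleted. This suggests a change of variables in which every new index is a copy of a single old index.

**Definition 2.** A *splitting matrix* is a matrix $E$ with exactly one nonzero entry per row and $E^TE=I$. A row whose nonzero entry lies in column $i$ is a *copy* of $i$. For $\lambda\ge1$, the pair $(E,\tilde K)$ is a *$\lambda$-lift* of $K$ if $E$ is a splitting matrix and
$$
EKE^T\preceq\lambda\tilde K,\qquad E^T\tilde KE\preceq\lambda K. \tag{3}
$$

For $E=I$, this is spectral equivalence within a factor $\lambda$.

**Lemma 1.** *Let $(E,\tilde K)$ be a $\lambda$-lift of $K\succeq0$.*

*(a) If $(E',K')$ is a $\lambda'$-lift of $\tilde K$, then $(E'E,K')$ is a $\lambda\lambda'$-lift of $K$. A direct sum of $\lambda$-lifts is a $\lambda$-lift of the direct sum.*

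*(b) For any $Z$, the pair $(E,\tilde K+EZZ^TE^T)$ is a $\lambda$-lift of $K+ZZ^T$.*

*(c) If $(E',\tilde K')$ is a $\lambda'$-lift of $K'\succeq0$, then $(E'\otimes E,\tilde K'\otimes\tilde K)$ is a $\lambda\lambda'$-lift of $K'\otimes K$.*

*(d) Let $S$ select any set of indices, and let $\tilde S$ select all their copies. For $\mu>0$, put*
$$
A=SKS^T+\mu I,\qquad \tilde A=\tilde S\tilde K\tilde S^T+\mu I,\qquad G=\tilde SES^T .
$$
*Then $\lambda^{-1}A^{-1}\preceq G^T\tilde A^{-1}G\preceq\lambda A^{-1}$.*

*Proof.* Parts (a) and (b) follow by substitution in (3). Part (c) holds because the Kronecker product is monotone in each positive semidefinite factor.

For (d), the definition of $\tilde S$ gives $\tilde SE=GS$ and $ES^T=\tilde S^TG$. In particular $G^TG=I$ and $GG^T\preceq I$. Hence (3) yields $GAG^T\preceq\lambda\tilde A$ and $G^T\tilde AG\preceq\lambda A$. The first inequality says that $\|\tilde A^{-1/2}GA^{1/2}\|^2\le\lambda$, which is the upper bound. The second gives the lower bound, since $G^T\tilde A^{-1}G\succeq(G^T\tilde AG)^{-1}$ for an isometry $G$. ∎

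A lift is thus useful when the systems $\tilde A$ are easy to solve. We obtain this through a feature map.

**Definition 3.** A matrix $\Phi$ has *width* at most $w$ if each column is assigned an interval of consecutive rows containing its support, and each row lies in the intervals of at most $w$ columns.

**Lemma 2.** *Let $\Phi_x,\Phi_y$ have at most $\tilde n$ rows and width at most $w$, and put $\Phi_z=\Phi_y\otimes\Phi_x$. Let $\tilde S$ be any sampling matrix and $\mu>0$. After $O((w^2\tilde n)^\omega)$ operations, each system with matrix $\tilde S\Phi_z\Phi_z^T\tilde S^T+\mu I$ can be solved in $O(w^4\tilde n^2\log 2\tilde n)$ operations.*

The proof, in Appendix A, is nested dissection on a square grid. The next theorem makes it available for arbitrary graphs; it is proved in Appendix B.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Let $K$ be a Laplacian-type kernel of order at most $n$ and condition number at most $\kappa$, and put $\Lambda=\log_2(2n\kappa)$. Then $K$ has an $\tilde O(1)$-lift $(E,\Phi\Phi^T)$ in which $\Phi$ has $\tilde O(n)$ rows and width $\tilde O(n^\varepsilon)$. It can be computed with high probability in $\tilde O(n^\omega)$ operations.*

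Theorem 1 makes no assumption on degrees, expansion, dimension or separators. The idea is to enlarge the diagonal of $K^{-1}$, by different amounts at different vertices. The increase is large enough for the resulting kernel to decouple into small overlapping pieces. It is also small enough that, up to a constant factor, only a few directions are affected. These directions become global features, and the pieces are treated recursively.

## IV. Lifted KKMCEX

We can now state the main result.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Let $K_x$ and $K_y$ be Laplacian-type kernels, let $\Omega$ be any sampling pattern, and let $\mu>0$ and $\delta\in(0,1/2)$. Put $\Lambda=\log_2(2n+1/\mu)$. A $\delta$-solution of (1) can be computed with high probability in*
$$
\tilde O\big(n^{\omega+\varepsilon}\log(1/\delta)\big)
$$
*operations.*

*Proof.* Put $\tau=\min(1,\mu)/(3n)$. Replacing $K_x,K_y$ by $K_x+\tau I$ and $K_y+\tau I$ increases $K_z$ by at most $(2n\tau+\tau^2)I\preceq\mu I$. So it changes $A$ by a factor of at most two in the positive semidefinite order.

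By (2), the shifted kernels are of Laplacian type, and their condition numbers are at most $1+n/\tau$. Lift both by Theorem 1, with $\varepsilon/6$ in place of $\varepsilon$. Parts (c) and (d) of Lemma 1 give a preconditioner $G^T\tilde A^{-1}G$ within a factor $\tilde O(1)$ of $A^{-1}$. By Lemma 2, it is prepared in $\tilde O(n^{\omega+\varepsilon})$ operations and applied in $\tilde O(n^{2+\varepsilon})$.

Run preconditioned conjugate gradients on the original system $A\alpha^*=\bar m$. Write $\|x\|_A^2=x^TAx$. After $\tilde O(\log(1/\delta))$ iterations, the iterate $\alpha$ satisfies
$$
\|\alpha-\alpha^*\|_A\le\frac{\delta\sqrt\mu}{n}\|\alpha^*\|_A\le\frac\delta n\|\bar m\| .
$$
Since $\|K_zS^Tx\|\le\|K_z\|^{1/2}\|x\|_A\le n\|x\|_A$, the vector $K_zS^T\alpha$ is a $\delta$-solution. ∎

**Remark 1.** The exponent cannot be improved without a faster algorithm for multiplying integer matrices. Let $W$ and $M$ be $p\times p$ matrices of polynomially bounded nonnegative integers. Let $\mathcal L$ be the Laplacian of the bipartite graph with lower left block $\mathcal L_{21}=-W$. Take $K_x=(I+\eta\mathcal L)^{-1}$, $K_y=I$ and $\mu=1$, and observe $M$ in the first $p$ rows. For $\eta\|\mathcal L\|\le1/2$, the estimate in the other rows is
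$$
(K_x)_{21}\big((K_x)_{11}+I\big)^{-1}M=\tfrac\eta2WM+O(\eta^2\|\mathcal L\|^2\|M\|).
$$
With $\eta$ and $\delta$ polynomially small, rescaling and rounding a $\delta$-solution gives $WM$.

**Remark 2.** The preconditioner is a ridge regression on Kronecker features, like the accelerated method RRMCEX of [1]. Here the features only steer the iteration, so they introduce no bias. They do not depend on $\Omega$ or on the data, and can be reused for every larger $\mu$. Noiseless interpolation is covered too. Indeed, $SK_zS^T$ is within a factor two of the matrix $A$ with $\mu=\lambda_{\min}(K_z)$, so the same preconditioner applies.

## V. Other choices of kernel

### A. Kernels from features

The solver uses the two kernels only through their lifts and through matrix products. Lifts also exist for the usual kernels on low-dimensional features, such as station coordinates or time stamps. Here we count an evaluation of a kernel or of a fixed cutoff function, and the location of a point in a grid, as one operation.

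**Theorem 3.** *Fix $\varepsilon\in(0,1)$, $c>0$, a dimension $d$ and a smoothness $\nu>0$, and put $\Lambda=\log_2 2n$. Let $K$ be the Gaussian or Matérn-$\nu$ kernel matrix of at most $n$ arbitrary points in $\mathbb R^d$, with unit diagonal and any length scale. For $n^{-c}\le\tau\le1$, the conclusion of Theorem 1 holds for $K+\tau I$.*

The proof is in Appendix C. Consequently, for $\mu\ge n^{-c}$, Theorem 2 holds for any pairing of Laplacian-type, Gaussian and Matérn kernels.

### B. Diffusion kernels

Alongside the regularized Laplacian kernel, [1] considers the diffusion kernel $e^{-\eta\mathcal L}$. The two have the same cost on complete data. With missing entries their worst-case behavior is different, as Appendix D shows.

**Theorem 4.** *Fix $a\ge2$. Suppose that, for every fixed $c$, an $n^{-c}$-solution of (1) can be computed in $O(n^a)$ operations whenever $K_x=K_y=e^{-\eta\mathcal L}$, the given graph has bounded degrees and weights, $\eta\le c\log n$, and $\mu\ge n^{-c}$.*

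*Then, for every fixed $c$, the following holds. If $B\in\{0,\pm1\}^{r\times r}$ has at most three nonzero entries per row and column and $\|B^{-1}\|\le r^c$, then $B^{-1}b$ can be computed to accuracy $r^{-c}\|b\|$ in $O(r^{a/2}\log^ar)$ operations.*

Sparse systems with polynomially bounded integer entries and condition number reduce to this form, by introducing variables for copies and partial sums; compare [20]. The best bound we know for them is quadratic, both in arithmetic operations, by conjugate gradients, and in bit operations up to logarithms [23]. Any $a<4$ would break the quadratic arithmetic bound. Short of such an advance, Theorem 2 cannot hold for all kernels.

## VI. Conclusions

For regularized Laplacian kernels on arbitrary graphs, missing entries do not raise the exponent of Kronecker kernel regression, and ill-conditioning costs only logarithmic factors. The reason is that every such kernel has a lift of small width, and lifts are preserved by products and by sampling. Diffusion kernels can instead encode general sparse linear systems in the sampling pattern.

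These results concern worst-case operation counts. The powers of $\Lambda$ are large, rounding errors have not been analyzed, and no numerical tests are reported. It remains open whether lifts of sparse graphs can be found in nearly linear time, which would help when $N$ and $L$ are very different.

## Appendix

### A. Proof of Lemma 2

By the matrix inversion lemma, it suffices to factor
$$
H=\mu I+\Phi_z^T\tilde S^T\tilde S\Phi_z .
$$
Pad with zero rows so that $\tilde n$ is a power of two. The rows of $\Phi_z$ are the cells of an $\tilde n\times\tilde n$ grid. Each column is assigned a rectangle, and each cell lies in at most $w^2$ rectangles. In particular, a product with $\Phi_z$ or $\Phi_z^T$ costs $O(w^2\tilde n^2)$.

Consider a dyadic square of side $\ell$. Call a column *interior* if its rectangle is contained in the square. Call it *crossing* if its rectangle meets the square but is not contained in it. A crossing rectangle contains a boundary cell of the square, so there are at most $4\ell w^2$ crossing columns.

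Associate with the square the sum of the outer products of its sampled rows, plus $\mu I$ on its interior columns. Proceeding from small squares to large, compute the Schur complement of this matrix onto the crossing columns. For a single cell, this involves a matrix of order at most $w^2$.

For a larger square, add the four Schur complements of its children. Then add $\mu I$ on the columns that are interior to the square but to none of its children, and eliminate those columns. Every column involved crosses a child, and the pivot block is positive definite. The step therefore costs $O((\ell w^2)^\omega)$ and stores $O(\ell^2w^4)$ numbers.

There are $(\tilde n/\ell)^2$ squares of side $\ell$. Summing over $\ell$ gives the cost of the factorization and the cost of forward and backward substitution. ∎

### B. Proof of Theorem 1

We use four lemmas. The first computes a low-rank correction by column sampling.

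**Lemma 3.** *Let $0\prec K'\preceq K$ have order $p\le n$. Suppose that at most $\rho\ge1$ eigenvalues of $K'^{-1}K$ exceed a fixed $\beta\ge2$. In $\tilde O(p^\omega)$ operations one finds, with high probability, a matrix $Z$ with $O(\rho\log n)$ columns such that $K'+ZZ^T$ is spectrally equivalent to $K$ within a factor $O(\log n)$.*

*Proof.* We may assume $\rho\le p$ and $K'\ne K$. Write $K=CC^T$ and $J=I-C^{-1}K'C^{-T}$. The eigenvalues of $J$ lie in $[0,1]$, and all but $\rho$ of them are at most $1-1/\beta$. For $j=\lceil\beta\ln n\rceil$ we get $\operatorname{Tr}J^{2j}\le\rho+1$.

Draw a column of $J^j$ with probability proportional to its squared norm, and rescale it to a vector $y$ with $\|y\|^2=\operatorname{Tr}J^{2j}$. Then $\mathbb E\,yy^T=J^{2j}\preceq I$ and $\|yy^T\|\le\rho+1$. By the matrix Bernstein inequality [24], an average of $r$ independent copies of $yy^T$ is within $1/2$ of its mean, except with probability $2ne^{-c_0r/\rho}$ for an absolute constant $c_0>0$.

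Take $r=O(\rho\log n)$ and write the average as $YY^T$. Since $I-J^{2j}\preceq2j(I-J)$,
$$
\tfrac1{4j}I\preceq I-J+YY^T\preceq\tfrac52I .
$$
Thus $Z=CY$ has the required property. ∎

We next normalize the problem. The entries of $z=K1$ lie between $\lambda_{\min}(K)$ and $n\lambda_{\max}(K)$. With $D=\operatorname{diag}(z)$, the matrix $R=DK^{-1}D$ has nonpositive off-diagonal entries and row sums $z>0$. Hence
$$
R=\mathcal L+\operatorname{diag}(d),\qquad d\ge0, \tag{4}
$$
where $\mathcal L$ is the Laplacian of a graph with weights $w_{uv}\ge0$.

Let $\tilde D$ be diagonal, with entry $z_i$ at each copy of $i$, so that $ED=\tilde DE$. A lift $(E,\Phi\Phi^T)$ of $R^{-1}$ then gives the lift $(E,\tilde D\Phi\Phi^T\tilde D)$ of $K=DR^{-1}D$, with the same parameters. It therefore suffices to lift $R^{-1}$. Multiplying $R$ by $\operatorname{Tr}R^{-1}$ and enlarging $\kappa$ to a fixed power of $n\kappa$, we may assume
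$$
I\preceq R\preceq\kappa I,\qquad\kappa\ge4 .
$$

If $n$ is at most a fixed power of $\Lambda$, then $E=I$ and a Cholesky factor prove the theorem. So we assume that $n$ exceeds a sufficiently large fixed power of $\Lambda$. Set
$$
\gamma=\frac\varepsilon2,\quad k=n^\gamma,\quad T=\lceil\log_2\kappa\rceil,\quad q=\Big\lfloor\frac{\ln k}{2\ln T}\Big\rfloor,\quad \sigma=T^{-2/\gamma},\quad\theta=\frac{\sigma^2}{128}.
$$
Then $q\ge1$, and hence $q\ge\ln k/(4\ln T)$. It follows that
$$
T^{2q}\le k,\qquad n^{-1/(2q)}\ge\sigma,\qquad 1/\theta=\tilde O(1). \tag{5}
$$
Let $V$ be the vertex set, with $k\le|V|\le n$. The second lemma finds small clusters in which a random walk has a fair chance of staying.

**Lemma 4.** *Let $Q$ be a positive semidefinite, entrywise nonnegative matrix on $U\subseteq V$, with row sums at most one. Suppose that $\operatorname{Tr}Q^{2q}>4k/\sigma$. One can draw disjoint clusters $C\subseteq U$, each of size at most $|V|/k$, such that the set*
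$$
W=\bigcup_C\Big\{u\in C:\sum_{u'\in C}Q_{uu'}\ge\theta\Big\}
$$
*satisfies $\mathbb E\operatorname{Tr}\big(Q[U\setminus W]^{2q}\big)\le(1-\theta)\operatorname{Tr}Q^{2q}$. With high probability this takes $\tilde O(|V|^\omega)$ operations.*

*Proof.* Put $F=Q^q$, let $F_u$ be its rows, and put $a_u=\|F_u\|^2=(Q^{2q})_{uu}$ and $t=\sum_ua_u$. The power mean inequality and (5) give
$$
\|Q^{1/2}F\|_{\rm F}^2=\operatorname{Tr}Q^{2q+1}\ge t\,(t/|U|)^{1/(2q)}\ge\sigma t .
$$
Obtain $F'$ by zeroing the entries of $F$ below $k/|V|$. The row and column sums of $F$ are at most one. So each column of $F'$ has at most $|V|/k$ nonzero entries, and $\|F-F'\|_{\rm F}^2\le k\le\sigma t/4$. As $\|Q\|\le1$, we get $\|Q^{1/2}F'\|_{\rm F}^2\ge\sigma t/4$.

Let $c_{uu'}\ge0$ be the cosine of the angle between $F'_u$ and $F'_{u'}$, or zero if either row vanishes. By Cauchy–Schwarz,
$$
\frac{\sigma t}4\le\sum_{u,u'}Q_{uu'}\sqrt{a_ua_{u'}}\,c_{uu'}\le\sqrt t\,\Big(\sum_{u,u'}a_uQ_{uu'}c_{uu'}^2\Big)^{1/2}.
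$$
Therefore
$$
\sum_{u,u'}a_uQ_{uu'}c_{uu'}^2\ge8\theta t. \tag{6}
$$

For each nonzero row, define the distribution $p_u(v)=(F'_{uv})^2/\|F'_u\|^2$. Label these rows as in [18]. Repeatedly draw $(v,x)$ uniformly from $U\times(0,1]$, and give label $v$ to every unlabeled $u$ with $p_u(v)\ge x$. With high probability, $O(|U|\log n)$ draws suffice. The clusters are the label classes. Each lies in the support of a column of $F'$, so it has the required size.

Two such rows $u,u'$ are labeled in the same draw with probability
$$
\frac{\sum_v\min(p_u(v),p_{u'}(v))}{\sum_v\max(p_u(v),p_{u'}(v))}\ge\frac{c_{uu'}^2}4 .
$$
Indeed, the denominator is at most two. Also, $c_{uu'}^2=(\sum_v\sqrt{p_u(v)p_{u'}(v)})^2$ is at most the product of the numerator and the denominator.

Let $s_u\in[0,1]$ be the sum of $Q_{uu'}$ over the cluster of $u$, or zero if $u$ has no label. By (6), $\mathbb E\sum_ua_us_u\ge2\theta t$. Vertices outside $W$ contribute at most $\theta t$, so $\mathbb E\sum_{u\in W}a_u\ge\theta t$. Finally, nonnegativity of $Q$ gives $\operatorname{Tr}(Q[U\setminus W]^{2q})\le\sum_{u\notin W}a_u$. ∎

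For a vector-valued function $h$ on $V$, define its energy density by
$$
\Gamma_h(v)=\sum_uw_{uv}\|h(u)-h(v)\|^2 .
$$
The third lemma controls this density for smoothed cluster indicators, independently of the number of clusters.

**Lemma 5.** *Let $R\succ0$ have the form (4), with $d\ge t1_U$ for some $t>0$. For a family of disjoint sets $C\subseteq U$, put $h_C=tR^{-1}1_C$ and $h=(h_C)_C$. Then $h_C\ge0$, $\sum_Ch_C\le1$, and for every $f\in\mathbb R^V$,*
$$
\sum_v\Gamma_h(v)f(v)^2\le8f^TRf .
$$

*Proof.* The first two claims hold because $R^{-1}$ is entrywise nonnegative and $R^{-1}d=1$. Put $H(v)=\|h(v)\|^2\le1$. Pointwise, $\mathcal Lh_C=t1_C-d\,h_C\le d$, and so
$$
\Gamma_h=2\sum_Ch_C\,\mathcal Lh_C-\mathcal LH\le2d-\mathcal LH .
$$
The quantity to be bounded is the sum over edges
$$
X=\sum_{\{u,v\}}w_{uv}\|h(u)-h(v)\|^2\big(f(u)^2+f(v)^2\big).
$$
Use summation by parts, the bound $|H(u)-H(v)|\le2\|h(u)-h(v)\|$, and Cauchy–Schwarz:
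$$
\begin{aligned}
X&\le2\sum_vd(v)f(v)^2+\sum_{\{u,v\}}w_{uv}|H(u)-H(v)|\,|f(u)^2-f(v)^2|\\
&\le2\sum_vd(v)f(v)^2+2\sqrt{2X\,f^T\mathcal Lf}\\
&\le2\sum_vd(v)f(v)^2+\tfrac12X+4f^T\mathcal Lf .
\end{aligned}
$$
Rearranging proves the claim. ∎

The fourth lemma is the decomposition described after Theorem 1.

**Lemma 6.** *Let $R$ have the form (4), with $I\preceq R\preceq\kappa I$. In $\tilde O(|V|^\omega)$ operations one finds, with high probability, a matrix $R'=R+\operatorname{diag}(g)$ with $0\le g\le2\kappa$, and functions $\chi_C$ with supports $V_C$ and $\sum_C\chi_C^2=1$, such that:*

*(i) at most $\tilde O(k^2)$ eigenvalues of $R^{-1}R'$ exceed $6$;*

*(ii) $|V_C|=\tilde O(|V|/k)$, and every vertex lies in $\tilde O(1)$ sets $V_C$;*

*(iii) with $\chi=(\chi_C)_C$, we have $\sum_v\Gamma_\chi(v)f(v)^2\le\tilde O(1)\,f^TR'f$ for all $f$.*

*Proof.* **Construction of $R'$.** Start with $U_0=V$ and $R_0=R+I$. At the beginning of phase $s$, the matrix $R_s-R$ is diagonal, with entries in $[0,2^s]$ that equal $2^s$ on $U_s$. Put
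$$
Q_s=2^s(R_s^{-1})[U_s].
$$
This matrix is positive semidefinite and entrywise nonnegative. Its row sums are at most one by Lemma 5.

For $s<T$, start with the active set $U=U_s$ and perform *rounds* as long as $\operatorname{Tr}(Q_s[U]^{2q})>4k/\sigma$. A round applies Lemma 4 to $Q_s[U]$, records its clusters, and deletes $W$ from $U$. When the rounds end, set
$$
U_{s+1}=U,\qquad R_{s+1}=R_s+2^s\operatorname{diag}(1_{U_{s+1}}).
$$
The trace is initially at most $n$, and exceeds one while the phase lasts. By Lemma 4, the probability that the phase needs more than $j$ rounds is therefore at most $n(1-\theta)^j$.

At $s=T$ we have $R_T\preceq2^{T+1}I$, so the diagonal entries of $Q_T$ are at least $1/2\ge\theta$. Perform a last round whose clusters are the singletons of $U_T$, and delete them all. Put $R'=R_T$. With high probability, the total number $p$ of rounds is $O(T\theta^{-1}\log n)=\tilde O(1)$.

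**Proof of (i).** By the stopping rule and (5), at most $4kT^{2q}/\sigma\le4k^2/\sigma$ eigenvalues of $Q_s[U_{s+1}]$ exceed $1/T$. This matrix has the same nonzero eigenvalues as $R_s^{-1}(R_{s+1}-R_s)$. Hence
$$
f^TR_{s+1}f\le(1+1/T)f^TR_sf
$$
on a subspace of codimension at most $4k^2/\sigma$. Since $R_0\preceq2R$, on the intersection of these $T$ subspaces we have $f^TR'f\le2e\,f^TRf\le6f^TRf$. The min-max theorem gives (i).

**Construction of $\chi$.** Number the rounds $1,\dots,p$, and regard clusters from different rounds as distinct. For a cluster $C$ of phase $s$, put
$$
h_C=2^sR_s^{-1}1_C,\qquad\varphi_C=(2h_C/\theta-1)_+ ,
$$
where $x_+=\max(x,0)$. Let $\varphi^j$ collect the functions $\varphi_C$ of round $j$. Define, pointwise on $V$,
$$
\psi^j=\Big(1-\sum_{i<j}\|\varphi^i\|\Big)_+\varphi^j,\qquad\psi=(\psi^1,\dots,\psi^p),\qquad\chi=\frac{\psi}{\|\psi\|}.
$$
If $v$ is deleted in round $j$, then $h_C(v)\ge\theta$ for its cluster $C$, so $\|\varphi^j(v)\|\ge1$. Every vertex is eventually deleted. Hence there is a first $j$ with $\sum_{i\le j}\|\varphi^i(v)\|\ge1/2$. The prefactors in $\psi^1(v),\dots,\psi^j(v)$ are all at least $1/2$. Thus $\sum_i\|\psi^i(v)\|\ge1/4$, and
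$$
\|\psi(v)\|\ge\frac1{4\sqrt p}. \tag{7}
$$
In particular, $\chi$ is well defined.

**Proof of (ii).** Once a vertex is deleted, all later $\psi^j$ vanish there. So for a cluster $C$ of phase $s$,
$$
V_C\subseteq\{v\in U_s:h_C(v)>\theta/2\}.
$$
The column sums of $Q_s$ are at most one, so $\sum_{v\in U_s}h_C(v)\le|C|$. This gives $|V_C|\le2|V|/(k\theta)$. Within one round $\sum_Ch_C\le1$, so each vertex lies in at most $2p/\theta$ supports overall.

**Proof of (iii).** Let $h$ and $\varphi$ collect the functions of all rounds. We have $\|\varphi(v)\|\le2\sqrt p/\theta$ and $\|\varphi(u)-\varphi(v)\|\le(2/\theta)\|h(u)-h(v)\|$. Each prefactor in $\psi$ lies in $[0,1]$ and is $\sqrt p$-Lipschitz in $\varphi$. Therefore
$$
\|\psi(u)-\psi(v)\|\le(1+2p/\theta)\|\varphi(u)-\varphi(v)\| .
$$
By (7), normalization multiplies distances by at most $8\sqrt p$. Hence
$$
\|\chi(u)-\chi(v)\|\le48p^{3/2}\theta^{-2}\|h(u)-h(v)\|,
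$$
so $\Gamma_\chi\le\tilde O(1)\Gamma_h$. Applying Lemma 5 to each round, and using $R_s\preceq R'$, gives $\sum_v\Gamma_h(v)f(v)^2\le8p\,f^TR'f$. This proves (iii).

The computation consists of $T+1$ inversions and $p$ rounds, which gives the stated cost. ∎

We now finish the proof of Theorem 1. Take the output of Lemma 6. Let $E_0$ have one row for each pair $(C,v)$ with $v\in V_C$, containing $\chi_C(v)$ in column $v$. This is a splitting matrix. Put $\tilde R=\bigoplus_CR'[V_C]$.

For any $f\in\mathbb R^V$,
$$
\|\chi(u)f(u)-\chi(v)f(v)\|^2\le2(f(u)-f(v))^2+2\|\chi(u)-\chi(v)\|^2f(v)^2 .
$$
Sum over the weighted edges, add the diagonal terms, and use (iii). This gives
$$
E_0^T\tilde RE_0\preceq\lambda R',\qquad\lambda=\tilde O(1). \tag{8}
$$
Conversely, let $F=(f_C)_C$, with each $f_C$ supported on $V_C$. Then $f=E_0^TF$ is given by $f(v)=\langle\chi(v),F(v)\rangle$. We have $f(v)^2\le\|F(v)\|^2$ and
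$$
(f(u)-f(v))^2\le2\|F(u)-F(v)\|^2+2\|\chi(u)-\chi(v)\|^2\|F(v)\|^2 .
$$
Summing as before, and applying (iii) to each $f_C$, gives
$$
E_0R'E_0^T\preceq\lambda\tilde R. \tag{9}
$$
Inequalities (8) and (9) say that $\tilde R^{1/2}E_0R'^{-1/2}$ and $\tilde R^{-1/2}E_0R'^{1/2}$ have squared norm at most $\lambda$. These are exactly the conditions (3) for $(E_0,\tilde R^{-1})$ to be a $\lambda$-lift of $R'^{-1}$.

By (i) and Lemma 3, $R^{-1}$ is equivalent within a factor $\tilde O(1)$ to $R'^{-1}+ZZ^T$, where $Z$ has $\tilde O(k^2)$ columns.

Each block $R'[V_C]$ again has the form (4), with spectrum in $[1,3\kappa]$. Lift its inverse recursively to $(E_C,\Phi_C\Phi_C^T)$, keeping $n$ and $k$ unchanged. For a block of order at most $k$, use the identity and a Cholesky factor. Set
$$
E=\Big(\bigoplus_CE_C\Big)E_0,\qquad\Phi=\Big[\ \bigoplus_C\Phi_C,\ \ EZ\ \Big],
$$
and assign the interval of all rows to each column of $EZ$. By Lemma 1(a) and (b), $(E,\Phi\Phi^T)$ is a lift of $R^{-1}$.

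Since $n$ exceeds a large power of $\Lambda$, (ii) gives $|V_C|\le|V|/\sqrt k$. The recursion therefore has at most $\lceil2/\gamma\rceil$ levels, a constant. Each level multiplies the lift factor and the number of rows by $\tilde O(1)$, and adds $\tilde O(k^2)=\tilde O(n^\varepsilon)$ to the width. The orders of all blocks sum to $\tilde O(n)$ and each is at most $n$, so the total cost is $\tilde O(n^\omega)$. A union bound over the blocks completes the proof. ∎

### C. Proof of Theorem 3

Rescale the points $x_j$ so that the length scale is one, and put $\gamma=\varepsilon/d$. We may assume that $n$ is large. For an even density $\varrho$ of mass at most one, define the matrix $P(\varrho)$ by
$$
f^*P(\varrho)f=\int|\hat f(\xi)|^2\varrho(\xi)\,d\xi+\tau\|f\|^2,\qquad\hat f(\xi)=\sum_jf_je^{-i\xi\cdot x_j}.
$$
In the Gaussian case, $K+\tau I=P(\varrho)$ for the standard normal density. In the Matérn case, $K+\tau I=P(\varrho_1)$, where
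$$
\varrho_\ell(\xi)=c_\nu(\ell^{-2}+\|\xi\|^2)^{-s},\qquad s=\nu+d/2,
$$
and $c_\nu$ is chosen so that $\varrho_\ell$ has mass $\ell^{2\nu}$.

**Localization.** This is the usual localization argument for Sobolev norms. Fix a smooth real $\chi$, supported in $(-1,1)^d$, with $\sum_{a\in\mathbb Z^d}\chi(x-a)^2=1$. Put $\chi_a(x)=\chi(x/\ell-a)$, and form the supports $V_a$ and the matrix $E_0$ as in Appendix B.

For $P\succ0$, let $b(\zeta)$ be the operator norm of multiplication by $e^{i\zeta\cdot x_j}$ in the norm $\|f\|_P^2=f^*Pf$. Poisson summation gives
$$
u_\vartheta(x):=\sum_ae^{ia\cdot\vartheta}\chi_a(x)=\sum_{\zeta\in\vartheta+2\pi\mathbb Z^d}\hat\chi(\zeta)e^{i\zeta\cdot x/\ell},
$$
where $\hat\chi$ is the Fourier transform of $\chi$. So multiplication by $u_\vartheta$ has norm at most
$$
\beta=\sup_\vartheta\sum_{\zeta\in\vartheta+2\pi\mathbb Z^d}|\hat\chi(\zeta)|\,b(\zeta/\ell).
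$$
Averaging over uniform $\vartheta\in[0,2\pi]^d$, we obtain
$$
\sum_a\|\chi_af\|_P^2=\mathbb E\|u_\vartheta f\|_P^2\le\beta^2\|f\|_P^2
$$
and
$$
\Big\|\sum_a\chi_af_a\Big\|_P^2=\Big\|\mathbb E\,u_\vartheta\sum_ae^{-ia\cdot\vartheta}f_a\Big\|_P^2\le\beta^2\sum_a\|f_a\|_P^2 .
$$
Thus $(E_0,\bigoplus_aP[V_a])$ is a $\beta^2$-lift of $P$, with at most $2^d$ copies of each point.

**Low frequencies.** The points of $V_a$ lie in a cube of side $2\ell$. Suppose that $f$ is supported on $V_a$ and is orthogonal to all polynomials of degree less than $p$. Taylor expansion about the center gives, for $\|\xi\|\le B$,
$$
|\hat f(\xi)|\le\sqrt n\,\|f\|\,(\sqrt d\,B\ell)^p/p! .
$$
For a suitable $p=O(B\ell+\log n)$, this is at most $\sqrt\tau\|f\|$. So on a subspace of codimension at most $p^d$, the frequencies $\|\xi\|\le B$ contribute at most $\tau\|f\|^2$.

**Gaussian kernel.** Choose $B=O(\sqrt{\log n})$, $B\ge2$, so that $\varrho$ has mass at most $\tau/n$ outside the ball of radius $B-1$. For $\|\zeta\|\le1/B$ and $\|\xi\|\le B$, we have $\varrho(\xi+\zeta)\le e\varrho(\xi)$. Together with $|\hat f|^2\le n\|f\|^2$, this gives $b(\zeta)^2\le3$ for $\|\zeta\|\le1/B$. For all $\zeta$ we have $b(\zeta)^2\le1+n/\tau$.

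Take $\ell=n^\gamma$. Since $\hat\chi$ decays faster than any power, $\beta=O(1)$. Each block $P[V_a]$ is at most $3\tau I$ on a subspace of codimension $\tilde O(n^\varepsilon)$. Lemma 3 replaces it by $\tau I+Z_aZ_a^T$, whose factor $[\sqrt\tau I,\ Z_a]$ has the required width.

**Matérn kernel.** We have $\varrho_\ell(\xi+\zeta)\le(2+2\ell^2\|\zeta\|^2)^s\varrho_\ell(\xi)$. So localizing $P(\varrho_\ell)$ at scale $\ell$ gives $\beta=O(1)$.

Put $\ell'=\ell n^{-\gamma}$ and $B=1/\ell'$. Then $\varrho_{\ell'}\le\varrho_\ell$ everywhere, and $\varrho_\ell\le2^s\varrho_{\ell'}$ for $\|\xi\|\ge B$. On each block, therefore, $P(\varrho_{\ell'})\preceq P(\varrho_\ell)$, and the reverse inequality holds within a factor $2^s+2$ on a subspace of codimension $\tilde O(n^\varepsilon)$. Lemma 3 replaces the block by $P(\varrho_{\ell'})[V_a]+Z_aZ_a^T$.

Start from $\ell=1$, recurse on the first summand, and assemble the lifts as in Appendix B. After a constant number of levels $n\ell^{2\nu}\le\tau$, and the remaining blocks are within a factor two of $\tau I$. The size, width and cost are bounded as in Appendix B. ∎

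### D. Proof of Theorem 4

The class of matrices $B$ is closed under transposition, so it suffices to compute $B^{-T}b$. We first embed $B$ in a set of rows of a Kronecker product.

**Routing.** The $k$-dimensional Beneš network $\mathcal N$ has levels $0,\dots,2k$, each a copy of $\{0,1\}^k$. An edge between consecutive levels keeps or flips one prescribed bit, in the order $1,\dots,k,k,\dots,1$. Any matching between level $0$ (the inputs) and level $2k$ (the outputs) can be realized by node-disjoint forward paths, found in $O(k2^k)$ time [25].

The Cartesian product of $\mathcal N$ with itself contains the $2k$-dimensional Beneš network. To see this, advance the first coordinate from level $0$ to $k$, then the second from $0$ to $2k$, and then the first from $k$ to $2k$.

Choose the least $k\ge2$ with $4^{k-1}\ge r$. Divide the inputs and the outputs of $\mathcal N$ into groups of four. Let $X$ have columns indexed by the nodes of $\mathcal N$, and the following rows:

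- all unit vectors;
- the difference $e_u-e_{u'}$ for each edge $\{u,u'\}$;
- all $\{0,\pm1\}$ vectors supported in a single group.

Then $X=\begin{bmatrix}I\\Y\end{bmatrix}$ has $p=O(\sqrt r\log r)$ rows, and $O(1)$ nonzero entries per row and column.

Fixing the second coordinate divides the inputs and the outputs of the larger network into at least $r$ groups of four each. Assign an input group to each column $j$ of $B$. One of its nodes is the *root* of $j$, and one further node is reserved for each nonzero $B_{ij}$. Assign an output group to each row $i$, with a node $o_{ij}$ for each nonzero $B_{ij}$. Connect the corresponding input and output nodes by disjoint paths. Each root, followed by its paths, forms a tree.

Consider these linear forms in variables $z$ indexed by pairs of nodes of $\mathcal N$:

- the difference between the value at each nonroot tree node and the value at its parent;
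- the value at each node outside the trees;
- the sum $\sum_jB_{ij}z(o_{ij})$ for each row $i$.

With suitable signs on the differences, each is a row of $X\otimes X$. Together they form a square matrix $C$.

For any right-hand side, the first two kinds of equation express all variables through the root values. The third kind then becomes a system with matrix $B$. Hence $C$ is nonsingular and $\|C^{-1}\|\le r^{O(1)}$. The block of $C^{-1}$ indexed by the roots and by the equations of the third kind is $B^{-1}$. If $\tilde b$ carries $b$ at the roots and is zero elsewhere, then $B^{-T}b$ is a subvector of $C^{-T}\tilde b$.

**The graph.** Put $P=[Y,\,-I]^T[Y,\,-I]$. Its null space is the range of $X$, its nonzero eigenvalues are at least one, and its absolute row sums are bounded. Let $d_i=\sum_{j\ne i}|P_{ij}|$, and take a constant $\lambda\ge1+2\max_i(d_i+P_{ii})$.

We use the doubling construction of [26], on the $n=2p$ vertices $(i,\pm)$. For $i\ne j$, join $(i,s)$ to $(j,s\operatorname{sign}P_{ij})$ with weight $|P_{ij}|$. Join $(i,+)$ to $(i,-)$ with weight $(\lambda-P_{ii}-d_i)/2$. The degrees and weights are bounded.

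On vectors $(f,-f)$, the Laplacian $\mathcal L$ acts as $\lambda I-P$. On vectors $(f,f)$, its eigenvalues are at most $2\max_id_i\le\lambda-1$. So its largest eigenvalue is $\lambda$, with eigenspace the range of $\hat X=\begin{bmatrix}X\\-X\end{bmatrix}$, and all other eigenvalues are at most $\lambda-1$.

Take $K_x=K_y=e^{-\eta\mathcal L}$ and $\mu=e^{-2\eta\lambda}$. Let $\Pi$ be the orthogonal projector onto the range of $\Psi=\hat X\otimes\hat X$. The matrix inversion lemma and the spectral gap give
$$
\hat v=(S^TS+\mu K_z^{-1})^{-1}S^T\bar m,\qquad\|\mu K_z^{-1}-\Pi\|\le e^{-\eta}. \tag{10}
$$

**The sampling pattern.** The entries of the matrix to be completed index the rows of $\Psi$. Its $(+,+)$ and $(-,-)$ quadrants each index a copy of $X\otimes X$. Leave unobserved exactly the entries of the $(+,+)$ quadrant that were chosen as rows of $C$. For every $v$, with unobserved part $v_0$,
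$$
\Psi^Tv=C^Tv_0+\Psi^TS^TSv .
$$
Since $\Psi^Tv=\Psi^T\Pi v$ and $\|\Psi\|=O(1)$, this gives $\|v_0\|\le r^{O(1)}(\|\Pi v\|+\|Sv\|)$. Hence
$$
S^TS+\Pi\succeq r^{-O(1)}I. \tag{11}
$$

For each $j$, put the observation $-b_j$ at an entry of the $(-,-)$ quadrant whose row is the unit vector of root $j$. Set all other observations to zero. Let $v^*$ agree with these data and have $v_0^*=C^{-T}\tilde b$. Then $\Psi^Tv^*=0$, so $(S^TS+\Pi)v^*=S^T\bar m$.

By (10) and (11), taking $\eta$ to be a sufficiently large multiple of $\log r$ gives $\|\hat v-v^*\|\le r^{-c}\|b\|/2$, while $\mu\ge n^{-O(1)}$. An $(r^{-c}/2)$-solution of (1) therefore contains $B^{-T}b$ to the required accuracy. The instance has $n=O(\sqrt r\log r)$ and is built in $O(n^2)$ operations, which proves the theorem. ∎
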